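# Two Parameters per Sample Are Necessary and Sufficient for Every Local Minimum to Match a Handcrafted Basis

Claude

*Autonomous unpublished manuscript*

**A convex model with $d$ handcrafted basis functions has $d$ parameters. This article determines how few parameters a nonconvex model needs so that, on every data set of $m$ samples and for every differentiable convex loss, each of its local minimum values is the global minimum value of that convex model. For scalar outputs and $m\ge3$, the answer is exactly $\min\{d,2m\}$. It is attained by a diagonal state-space layer in which only $m$ complex poles are trained, and no piecewise smooth model does better. If the guarantee must hold at all stationary points of a fixed order $k$, the answer for $d\ge 2m$ is $\Theta(m+d^{1/k})$. Thus saddle points of higher order are the price of a smaller model. As a consequence, $2m$ parameters suffice for every local minimum to interpolate any $m$ distinct inputs of any dimension $d_x$, whereas a continuous handcrafted basis needs at least $d_x\lfloor m/2\rfloor$ functions. None of the guarantees assumes that the data are generic.**

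## 1 Introduction

Theorems that guarantee good local minima pay for the guarantee with parameters. Deep linear networks and residual networks have local minima no worse than the best linear predictor (Laurent & von Brecht, 2018; Shamir, 2018), but they use at least one parameter per input feature. A hidden layer as wide as the sample removes bad valleys (Venturi, Bandeira, & Bruna, 2019). It costs the sample size times the input dimension, and bad local minima can remain (Ding, Li, & Sun, 2019). Low-rank factorizations, quadratic networks, and low-rank adapters are benign once the rank is about the square root of the sample size, but only for generic problems (Boumal, Voroninski, & Bandeira, 2016; Du & Lee, 2018; Jang, Lee, & Ryu, 2024). Negative results mostly concern particular architectures (Safran & Shamir, 2018; Waldspurger & Waters, 2020), although Christof (2021) studied bad stationary points of general conic models. To our knowledge, no bound above one parameter per sample has been shown to hold regardless of the architecture.

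Kawaguchi, Huang, and Kaelbling (2019) gave a guarantee that requires no extra parameters: a differentiable local minimum is globally optimal for an induced convex model, the perturbable gradient basis model. They concluded that nonconvex learning is as well supported as convex learning unless the handcrafted basis is preferred to the induced one. The exception matters, because the induced basis depends on the local minimum and can be arbitrarily poor. Suppose that we do prefer a handcrafted basis, possibly a very large one. How small can a nonconvex model be if all of its local minima must do as well as that basis?

This article answers the question exactly. Its contributions are as follows:

- We prove that $\min\{d,2m\}$ parameters are necessary and sufficient. The lower bound shows that twofold overparameterization cannot be avoided by any choice of architecture, short of using as many parameters as the convex model.
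- We determine, up to constant factors, the cost of the same guarantee at stationary points of each finite order. It is $d$ for critical points, about $m+\sqrt d$ for second-order stationary points, and about $m+d^{1/k}$ for order $k$.
- We obtain the exact width at which diagonal state-space layers lose their bad local minima. We also show that for fitting arbitrary data, a model without bad local minima can be smaller than every continuous handcrafted basis by a factor proportional to the input dimension.

With fewer than $d$ parameters, the gradient basis misses some direction at every parameter vector, so every parameter vector is a bad critical point for some data set. The results are possible because all of these critical points can be made saddle points at once. The number two appears because, on one side of a tangent hyperplane, at most half of the directions lead downhill, and one sample can block one such direction.

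## 2 Preliminaries

This section states the problem and fixes the notation.

**2.1 Problem Description.** Let $x=\phi(x^{(\mathrm{raw})})\in\mathbb R^d$ be the output of a handcrafted basis. A data set consists of $n\le m$ pairs $(x_i,y_i)$ with weights $\lambda_i>0$, where the $x_i$ are arbitrary vectors in $\mathbb R^d$. A model is a function $f(x;\theta)\in\mathbb R$ with $\theta\in\mathbb R^{d_\theta}$. The objectives of this model and of the handcrafted model are

$$L(\theta)=\sum_{i=1}^n\lambda_i\,\ell(f(x_i;\theta),y_i),\qquad L_0(\alpha)=\sum_{i=1}^n\lambda_i\,\ell(\alpha^\top x_i,y_i).$$

Let $L^*=\inf_{\alpha\in\mathbb R^d}L_0(\alpha)$.

Following Anandkumar and Ge (2016), we call $\theta$ *stationary of order $k$* if $L(\theta+v)\ge L(\theta)-o(\|v\|^k)$ as $v\to0$. For smooth $L$, order 1 means a critical point, and order 2 means a critical point with a positive semidefinite Hessian. By order $\infty$ we mean a local minimum.

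**Definition 1.** A model is *$(m,k)$-exact* if, for every data set and every loss satisfying assumption 1 below, $\inf L=L^*$ and every stationary point $\theta$ of order $k$ has $L(\theta)=L^*$. Let $p_k(m,d)$ be the least number of parameters of an $(m,k)$-exact model satisfying assumption 2 below.

The model may depend on $m$ and $d$, but it is chosen before the data.

**2.2 Notation.** Let $f_X(\theta)$ be the vector of all outputs on the training inputs. Let $E$ be the span of these inputs, with an orthonormal basis $\xi_1,\dots,\xi_s$. The $l$th coordinate of $x$ is $x^{(l)}$. A model is *linear in $x$* if $f(x;\theta)=\Phi(\theta)^\top x$ for some map $\Phi$, which may be nonlinear. In that case we write

$$g=\nabla L_0(\Phi(\theta))\in E.$$

For a convex loss, $L(\theta)=L^*$ if and only if $g=0$. The $j$th largest singular value of a matrix $T$ is $\sigma_j(T)$. "The squared loss" means $\ell(q,y)=\|q-y\|^2$ with all $\lambda_i=1$.

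## 3 Optimization Landscapes with Few Parameters

This section determines $p_k(m,d)$, first for finite $k$ and then for local minima. All proofs are in the appendix.

**3.1 Assumptions.** We use two assumptions.

**Assumption 1** (Convex Loss). For each $y$, the function $q\mapsto\ell(q,y)\ge0$ is differentiable and convex.

**Assumption 2** (Smoothness Somewhere). For each finite set of inputs, there is a nonempty open set of parameters on which $f(x;\cdot)$ is infinitely differentiable for all of those inputs.

Assumption 2 holds for networks built from smooth operations, rectified linear units (ReLUs), and max pooling. Our lower bounds use only the squared loss. Our upper bounds use only $\dim E\le m$, so they allow any number of samples from an unknown $m$-dimensional subspace.

Definition 1 does not restrict how a model depends on $x$, but exactness does.

**Lemma 1.** *If $m\ge3$, then every $(m,k)$-exact model is linear in $x$.*

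Section 4.2 treats models that are nonlinear in $x$ and can have a loss below $L^*$.

**3.2 Theory for Critical Points.** We begin with stationary points of finite order. Let $n_k$ be the least integer with $\binom{n_k+k}{k}>d$. For fixed $k$, it is of order $d^{1/k}$.

**Theorem 1.** *Let $m\ge3$ and $d\ge2m$.*

1. *For every finite $k\ge1$,*
$$\max\{2m,\;n_k\}\le p_k(m,d)\le\max\{4k^2m,\;2n_k+2\}.$$
2. *We have $p_1(m,d)=d$ and $p_2(m,d)\le2m+2\lceil\sqrt d\,\rceil$.*
3. *There are absolute constants $c,C>0$ and an $(m,2)$-exact model with $d_\theta\le C(m+\sqrt d)$ that has the following property for the squared loss. From any $\theta$, one eigenvector computation and one line search multiply $L-L^*$ by at most $1-c/(d_\theta\kappa^2)$. Here $\kappa$ is the ratio of the largest to the smallest nonzero singular value of the input matrix.*

By part 2, a model whose critical points are all optimal saves nothing over the convex model. Allowing strict saddle points replaces $d$ by about $m+\sqrt d$, and by part 3 this saving is compatible with efficient training. Any further saving beyond a constant factor forces degenerate saddle points.

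*3.2.1 Example.* The models in parts 2 and 3 are bilinear: $f(x;u,w)=u^\top T_xw$, where $x\mapsto T_x$ is a fixed linear map into matrices of rank greater than $m$. For comparison, factorizing a $\sqrt d\times\sqrt d$ weight matrix at rank about $\sqrt m$ costs about $\sqrt{md}$ parameters and covers generic problems. Theorem 1 costs about $m+\sqrt d$ and covers every data set. Unlike the low-rank results, it does not control a regularizer.

**3.3 Theory for Local Minima.** At local minima, the dependence on $d$ disappears. Let $\theta=(z_1,\dots,z_m)\in\mathbb C^m=\mathbb R^{2m}$, and define

$$f(x;\theta)=\operatorname{Re}\sum_{j=1}^mQ_x(z_j),\qquad Q_x(\zeta)=\sum_{l=1}^dx^{(l)}\zeta^l.\tag{3.1}$$

This is a linear recurrent layer with $m$ complex units. Unit $j$ starts at $h=0$ and applies $h\leftarrow z_j(h+x^{(l)})$ for $l=d,\dots,1$. The following theorem is the main result.

**Theorem 2.** *For all $m\ge3$ and $d\ge1$,*

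$$p_\infty(m,d)=\min\{d,2m\}.$$

*More precisely, the following statements hold, the first for every $m\ge1$.*

1. *Model 3.1 is $(m,\infty)$-exact. Moreover, $L$ has infimum $L^*$ on each connected component of each nonempty set $\{L<c\}$. This infimum is attained whenever $L_0$ has a minimizer.*
2. *Let $f$ be linear in $x$, let assumption 2 hold, and let $d_\theta<d$. Then there is a data set with at most $\lfloor d_\theta/2\rfloor+1$ linearly independent inputs on which the squared loss has a local minimum of positive value, although $L^*=0$.*

Part 1 excludes bad valleys that run off to infinity as well as bad local minima.

In part 2, suppose that $\Phi(\theta)$ always lies in the span of its partial derivatives. This is the structural assumption of Kawaguchi et al. (2019). The proof then gives a bad local minimum that outputs zero on every sample.

*3.3.1 Geometric View.* If $\theta$ is a local minimum, then so is every nearby parameter with the same outputs. Hence $g$ is orthogonal to the gradient basis along the fiber of $f_X$ near $\theta$. This observation is lemma 3 of Kawaguchi et al. (2019), and it underlies their perturbable gradient basis.

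In model 3.1, a nonzero $g$ is orthogonal to the gradient basis only when every $z_j$ is a root of $Q_g'$. This leaves finitely many parameters, so a bad local minimum would be isolated in its fiber. However, the real parts of $m$ holomorphic functions of $m$ variables have no isolated common zero. Complex weights were used to remove bad local minima of quadratic networks by Liu (2021). The role of open maps in transferring local minima is developed by Levin, Kileel, and Boumal (2025).

For the lower bound, the image of $\Phi$ is locally a surface of dimension less than $d$. One sample measures the height above a tangent hyperplane, and its target pulls the model off the surface. The model can respond only along directions in which the surface bends toward the target. For one of the two sides, at most half of the directions do so, and one more sample blocks each of them. Complex surfaces bend equally often in both senses, as in the argument of Andreotti and Frankel (1959), which is why model 3.1 is extremal.

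The difficulty lies in the directions of zero curvature, which can be most of the directions. They turn out to cost no samples: where the curvature has maximal rank, the height is exactly constant along them. The following lemma converts such a configuration into a training problem.

**Lemma 2.** *Fix the inputs and $\theta_0$, and let $\Delta(\theta)=f_X(\theta)-f_X(\theta_0)$. Suppose that $r\ne0$ and $K>0$ satisfy $r^\top\Delta+K\|\Delta\|^2\ge0$ near $\theta_0$. Then for the targets $f_X(\theta_0)-r/(2K)$, the point $\theta_0$ is a local minimum of the squared loss and has positive value.*

*3.3.2 Several Outputs.* Definition 1 extends to $d_y$ outputs, with handcrafted predictors $x\mapsto Ax$ for $A\in\mathbb R^{d_y\times d}$. A sample then constrains $d_y$ outputs together, and the factor of two can disappear.

**Theorem 3.** *With $d_y$ outputs, there is an $(m,\infty)$-exact model with $2m\lceil d_y/2\rceil$ parameters. If $d\ge m$, every such model satisfying assumption 2 has at least $md_y$ parameters. Hence, for even $d_y$ and $d\ge m$, the minimum is exactly $md_y$.*

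## 4 Applications to Neural Networks

Theorem 2 applies directly to learned features. Let $h(x;u)$ concatenate the input and all hidden layers of any deep network, and apply model 3.1 to $h(x;u)$. A local minimum in $(\theta,u)$ is a local minimum in $\theta$. Its loss therefore equals that of the best linear readout from all layers, even where the network is not differentiable in $u$. This section gives two further applications.

**4.1 Example: State-Space Layers.** A diagonal state-space layer with $N$ modes, read at the end of a sequence of length $d$, computes

$$f(x;\theta)=\operatorname{Re}\sum_{j=1}^Nb_jc_j\sum_{l=1}^dx^{(l)}z_j^{\,l-1},\qquad\theta=(b,c,z)\in\mathbb C^{3N}.\tag{4.1}$$

Here $L^*$ is the loss of the best unrestricted linear filter.

*4.1.1 Background.* Such layers are standard in sequence modeling (Gu, Gupta, Goel, & Ré, 2022; Orvieto et al., 2023). Hardt, Ma, and Recht (2018) proved optimization guarantees for linear dynamical systems under assumptions on the inputs and the true system. Ran-Milo et al. (2024) showed that complex modes can express some filters far more efficiently than real modes.

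*4.1.2 Result.* The next theorem gives the exact width for arbitrary data.

**Theorem 4.** *Let $f$ be given by equation 4.1, with or without the constraint $|z_j|<1$, and let assumption 1 hold.*

1. *If $N\ge m$, then every local minimum has value $L^*$, on every data set and for every $d$.*
2. *If $N<m$ and $d\ge6N$, then some data set has a local minimum of the squared loss above $L^*$.*
3. *If all parameters are restricted to be real and $d\ge3$, then for every $N$, some data set with one sample has such a local minimum.*

**4.2 Example: Fitting Arbitrary Data.** We now consider raw inputs in $\mathbb R^{d_x}$ and ask that every local minimum fit any $m$ distinct inputs perfectly.

*4.2.1 Background.* For convex models, this is a classical question. Mairhuber (1956) showed that $m$ continuous basis functions do not suffice when $m,d_x\ge2$. The next proposition is essentially the bound of Boltyanskii, Ryshkov, and Shashkin (1960).

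**Proposition 1.** *Let $\phi:\mathbb R^{d_x}\to\mathbb R^d$ be continuous, with $d<d_x\lfloor m/2\rfloor$. Then there is a nonempty set of at most $m$ distinct inputs, with targets $y_i=\pm1$, such that $\sum_iy_i\phi(x_i)=0$. For the squared loss, no predictor $\alpha^\top\phi$ then does better than the zero function.*

*4.2.2 Result.* Nonconvex models avoid this obstruction. For the accompanying lower bound, we consider models that satisfy either of two conditions.

- **C1.** On some nonempty open set of pairs $(x,\theta)$, we have $f(x;\theta)=\Phi(\theta)^\top x+c(\theta)$ with $\Phi$ smooth.
- **C2.** The model is smooth near some $(\bar x,\theta_0)$. There, the matrix $M=\partial_x\nabla_\theta f$ has rank $d_\theta$, and the derivative of $\nabla_\theta^2f$ along some input direction $v\in\ker M$ is nonsingular.

Condition C1 holds for every network of affine layers, ReLUs, and max pooling whose weights are smooth functions of $\theta$. To see this, shrink an open set, unit by unit, until each unit stays on one affine piece. When $d_\theta<d_x$, condition C2 holds for generic values of the derivatives involved.

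**Theorem 5.**

1. *There is a model with $2m$ parameters, polynomial in $(x,\theta)$, with the following property. For at most $m$ distinct inputs and any loss satisfying assumption 1, both $\inf L$ and every local minimum value equal $\sum_i\lambda_i\inf_q\ell(q,y_i)$. With $2m+2\lceil\sqrt{m(d_x+1)}\,\rceil$ parameters, the same can be guaranteed at all stationary points of order 2.*
2. *Let $f$ satisfy C1 or C2, and let $d_\theta<d_x$. Then there is a data set with at most $\lfloor d_\theta/2\rfloor+2$ affinely independent inputs on which the squared loss has a local minimum of positive value.*

Hence a model satisfying C1 or C2 needs at least $\min\{d_x,2m-2\}$ parameters, even if its local minima are only required to be no worse than the best affine predictor.

## 5 Conclusion

This article determined the cost of making every local minimum value equal to the global minimum value of a prescribed convex model. For scalar outputs, the cost is two parameters per sample or one per basis function, whichever is less. In this sense, a nonconvex model can be much more economical than a convex one with the same guarantee. The saving requires saddle points, and its size is governed by their order.

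The results concern training loss and parameter counts, not generalization or the cost of evaluating a model. They are worst-case statements. For a single data set fixed in advance, a random $m$-dimensional subspace of weights already reaches $L^*$ almost surely. Two questions remain open: whether part 2 of theorem 5 holds for smooth models that satisfy neither C1 nor C2, and what the exact minimum is for odd $d_y\ge3$.

## Appendix: Proofs of Theoretical Results

**A.1 Proofs of Lemmas 1 and 2.**

**Proof of Lemma 1.** Fix $\theta$, inputs $x,x'$, and scalars $a,b$. Label the three inputs $x$, $x'$, and $ax+bx'$ by $f(\cdot;\theta)$, and use the squared loss. Then $L(\theta)=0$, so $\theta$ is stationary of every order, and exactness gives $L^*=0$. A least squares problem attains its infimum, so a linear function agrees with $f(\cdot;\theta)$ on the three inputs. Thus $f(ax+bx';\theta)=af(x;\theta)+bf(x';\theta)$. □

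**Proof of Lemma 2.** We have

$$L(\theta)=\Big\|\Delta+\frac r{2K}\Big\|^2=\frac{\|r\|^2}{4K^2}+\frac{r^\top\Delta+K\|\Delta\|^2}{K}.$$

The last term is nonnegative near $\theta_0$ and vanishes at $\theta_0$. □

**A.2 Proof of Theorem 1.** The lower bound counts derivatives. Each upper bound finds a line in parameter space along which the outputs change only at order $k$.

*Lower bounds.* A local minimum is stationary of every order. Hence $p_k\ge p_\infty=2m$ by theorem 2, whose proof does not use theorem 1.

Suppose that an $(m,k)$-exact model has $d_\theta<n_k$. By lemma 1 and assumption 2, it is linear in $x$ with $\Phi$ smooth near some $\theta_0$. The partial derivatives of $\Phi$ of orders $1,\dots,k$ at $\theta_0$ number $\binom{d_\theta+k}{k}-1<d$. Choose $x\ne0$ orthogonal to all of them, so that $f(x;\theta_0+v)=f(x;\theta_0)+o(\|v\|^k)$. For the single sample $(x,f(x;\theta_0)-1)$, the point $\theta_0$ is stationary of order $k$ and has squared loss 1. This contradicts $L^*=0$.

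Since $n_1=d$ and the handcrafted model is itself $(m,1)$-exact, we obtain $p_1=d$.

*Upper bound for general $k$.* Let $N=\max\{2k^2m,n_k+1\}$. Let $\mathcal H_j$ be the space of complex homogeneous polynomials of degree $j$ in $N$ variables. Put $D=\dim\mathcal H_k=\binom{N+k-1}{k}$, so that $D>d$. The space $\mathcal A=(\mathcal H_1\times\dots\times\mathcal H_{k-1})^m$ satisfies

$$\dim\mathcal A\le m\binom{N+k-1}{k-1}=\frac{km}{N}D.$$

For $A\in\mathcal A$, let $V(A)\subseteq\mathbb C^N$ be the common zero set of its polynomials. It is a cone of dimension at least $N'=N-(k-1)m$. Hence some linear map sends it onto a dense subset of $\mathbb C^{N'}$. Pulling back the forms of degree $k$ along this map shows that the elements of $\mathcal H_k$ vanishing on $V(A)$ form a subspace of codimension at least

$$\binom{N'+k-1}{k}\ge D\Big(\frac{N'}N\Big)^k\ge D\Big(1-\frac{k(k-1)m}{N}\Big).$$

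Let $\mathcal B$ be the union of these subspaces over all $A$. By Chevalley's theorem, the set of pairs $(A,T)$ with $T|_{V(A)}=0$ is constructible, and so is its projection $\mathcal B$. Adding the dimensions of the base and the fibers gives

$$\dim\mathcal B\le\frac{km+k(k-1)m}{N}D\le\frac D2.$$

Since $\mathcal B$ is a cone, some complex subspace of dimension at least $D/2$ meets it only at zero. This subspace has real dimension greater than $d$. Choose a real linear injection $x\mapsto T_x$ into it, and define

$$f(x;z)=\operatorname{Re}T_x(z),\qquad z\in\mathbb C^N.$$

Fix a data set. Let the components of $G:\mathbb C^N\to\mathbb C^{s'}$, where $s'\le m$, be a basis of the complex span of $\{T_x:x\in E\}$. Given $z$, let $A$ consist of the parts of $v\mapsto G(z+v)$ of degrees $1,\dots,k-1$, padded with zeros. Then

$$G(z+tv)=G(z)+t^kG(v)\qquad(v\in V(A),\ t\in\mathbb C).\tag{A.1}$$

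If $g\ne0$, then $T_g\notin\mathcal B$, so $T_g(v)\ne0$ for some $v\in V(A)$. Rescale $v$ so that $T_g(v)=-1$. Equation A.1 gives $L(z+tv)=L(z)-t^k+o(t^k)$ as $t\downarrow0$. Thus $z$ is not stationary of order $k$.

It remains to show that $\inf L=L^*$. No nonzero combination of the components of $G$ lies in $\mathcal B$, so the vectors $G(v)$ with $v\in V(A)$ span $\mathbb C^{s'}$. Choose $z$ so that $G(z)$ is a smooth point of the closure of the image of $G$. By equation A.1, the tangent space there contains all of these vectors. The image of $G$ is therefore dense. Since $x\mapsto T_x$ is injective, the projections of $\Phi(z)$ onto $E$ are dense in $E$, as required.

*Upper bounds for $k=2$.* Let $x\mapsto T_x$ be a linear isometry into the real $N\times N$ matrices with the Frobenius norm, and suppose that

$$\tau=\min_{\|x\|=1}\sigma_{m+1}(T_x)>0.$$

Define $f(x;u,w)=u^\top T_xw$, so that $d_\theta=2N$. For a unit vector $v\in\mathbb R^{2N}$, we have $\|\Phi(v)\|\le1/2$.

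Fix $\theta$ with $g\ne0$. Let $(a_i,b_i)$, for $i\le m+1$, be the leading pairs of singular vectors of $T_g$. On the span of the vectors $(a_i,-b_i)$, the quadratic form $f(g;v)$ is at most $-\tau\|g\|\|v\|^2/2$. The kernel of $\partial f_X(\theta)$ has codimension at most $m$, so it meets this span in a nonzero vector. Let $v$ minimize the form among unit vectors in the kernel, which is an eigenvector problem. Then

$$f(g;v)\le-\tfrac12\tau\|g\|,\qquad f_X(\theta+tv)=f_X(\theta)+t^2f_X(v).$$

Hence $L(\theta+tv)=L(\theta)+t^2f(g;v)+o(t^2)$, and $\theta$ is not stationary of order 2.

For the squared loss, let $X$ have rows $x_i^\top$, and let $e$ be the projection of $f_X(\theta)-y$ onto the range of $X$. Then $L-L^*=\|e\|^2$ and $g=2X^\top e$. The best $t$ decreases $\|e\|^2$ by

$$\frac{f(g;v)^2}{4\|X\Phi(v)\|^2}\ge\frac{\tau^2\|g\|^2}{4\sigma_1(X)^2}\ge\frac{\tau^2}{\kappa^2}\|e\|^2.\tag{A.2}$$

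Iterating shows that the output vectors are dense in the range of $X$. Thus $\inf L=L^*$ for every loss, and the model is $(m,2)$-exact.

For part 2, take $N=m+\lceil\sqrt d\,\rceil$ and use the construction of Roth (1991) and Cubitt, Montanaro, and Winter (2008). Fill each diagonal of length $l>m$ with the values at $1,\dots,l$ of a polynomial of degree less than $l-m$. Set the other diagonals to zero. These matrices form a space of dimension $(N-m)^2\ge d$. In a nonzero member, the highest nonzero diagonal has at least $m+1$ nonzero entries. Their rows and columns form a nonsingular triangular submatrix. Thus $\tau>0$ for any isometry into this space.

For part 3, we use Milman's form of Dvoretzky's theorem for the nuclear norm (Figiel, Lindenstrauss, & Milman, 1977). It gives absolute constants $c_0,c_1>0$ and a space of $N\times N$ matrices, of dimension at least $c_1N^2$, on which $\sum_i\sigma_i(T)\ge c_0\sqrt N\|T\|_F$. Also,

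$$\sum_i\sigma_i(T)\le\sqrt m\,\|T\|_F+N\sigma_{m+1}(T).$$

Take the least $N$ with $d\le c_1N^2$ and $m\le c_0^2N/4$. Then $\tau\ge c_0/(2\sqrt N)$, and equation A.2 gives the stated rate. □

**A.3 Proof of Theorem 2.** The upper bound rests on lemma 3, and the lower bound on lemma 4.

We use two standard facts about a holomorphic map $G:\mathbb C^N\to\mathbb C^s$ (Grauert & Remmert, 1984). Each fiber has dimension at least $N-s$ at each of its points. If $N=s$ and $z$ is isolated in its fiber, then $G$ maps neighborhoods of $z$ to neighborhoods of $G(z)$.

**Lemma 3.** *Let $R_1,\dots,R_s$ be polynomials in one variable, let $N\ge s$, and let $w_1,\dots,w_N$ be nonzero complex numbers. Define $G_a(z)=\sum_{j=1}^Nw_jR_a(z_j)$. Let $\Lambda:\mathbb C^s\to\mathbb R$ be differentiable in the real sense, and let $z^*$ be a local minimum of $\Lambda\circ G$. Write the differential of $\Lambda$ at $G(z^*)$ as $u\mapsto\operatorname{Re}\sum_ar_au_a$. Then $R=\sum_ar_aR_a$ is constant.*

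**Proof of Lemma 3.** Suppose that $R$ is not constant. Every $z$ close to $z^*$ with $G(z)=G(z^*)$ is also a local minimum. The differential of $\Lambda\circ G$ at such a point is

$$v\mapsto\operatorname{Re}\sum_jw_jR'(z_j)v_j.$$

It vanishes, so $R'(z_j)=0$ for every $j$. There are finitely many such points, and hence $z^*$ is isolated in its fiber. The first fact gives $N=s$. The second shows that $G(z^*)$ is a local minimum of $\Lambda$. Thus $r=0$ and $R=0$, a contradiction. □

**Lemma 4.** *Let $U\subseteq\mathbb R^{d_\theta}$ be nonempty and open, let $\Phi:U\to\mathbb R^d$ be smooth, and let $d_\theta<d$. Then there are $\theta_0\in U$, $K>0$, and linearly independent vectors $v_0,\dots,v_j$ with $j\le\lfloor d_\theta/2\rfloor$ such that the functions $\delta_a(\theta)=v_a^\top(\Phi(\theta)-\Phi(\theta_0))$ satisfy*

$$\delta_0+K\sum_{a=1}^j\delta_a^2\ge0\qquad\text{near }\theta_0.$$

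**Proof of Lemma 4.** Let $q\le d_\theta$ be the maximal rank of $\partial\Phi$. Apply the constant rank theorem near a point of rank $q$. After shrinking $U$ and reordering coordinates, the first $q$ coordinates of $\Phi$ form a submersion $t(\theta)$, and $\Phi_{q+1}=\psi\circ t$ for a smooth function $\psi$ on the open set $t(U)$. Choose $t_0=t(\theta_0)$ where $\nabla^2\psi$ has maximal rank. Put $H=\nabla^2\psi(t_0)$ and $W=\ker H$.

We first show that $\nabla\psi$ is constant on $t_0+W$ near $t_0$. This fact is classical (Hartman & Nirenberg, 1959). The map $\nabla\psi$ has constant rank near $t_0$. On a small neighborhood, its image is therefore a manifold whose tangent space at $\nabla\psi(t)$ is the range of $\nabla^2\psi(t)$. Its level set $Z$ through $t_0$ is a connected manifold with tangent spaces $\ker\nabla^2\psi(t)$. All points of $Z$ have the same image, so their Hessians have the same range. By symmetry, they have the same kernel $W$. Thus $Z$ is an open subset of $t_0+W$.

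Define

$$h(t)=\psi(t)-\psi(t_0)-\nabla\psi(t_0)^\top(t-t_0).$$

Both $h$ and $\nabla h$ vanish on $Z$. For small $w\in W$ and $b\in W^\perp$, Taylor's theorem at $t_0+w$ gives

$$h(t_0+w+b)=\tfrac12b^\top(H+o(1))b,\tag{A.3}$$

where $o(1)\to0$ as $(w,b)\to0$.

Choose $\varsigma\in\{1,-1\}$ so that $\varsigma H$ has $j\le\lfloor q/2\rfloor$ negative eigenvalues, with orthonormal eigenvectors $e_1,\dots,e_j\in W^\perp$. For large $K$, the matrix $\frac12\varsigma H+K\sum_ae_ae_a^\top$ is positive definite on $W^\perp$. By equation A.3,

$$\varsigma h(t)+K\sum_{a=1}^j\big(e_a^\top(t-t_0)\big)^2\ge0\qquad\text{near }t_0.$$

This is the required inequality for the linearly independent vectors

$$v_0=\varsigma(-\nabla\psi(t_0),1,0,\dots,0),\qquad v_a=(e_a,0,\dots,0).\qquad\square$$

**Proof of Theorem 2.** For part 1, we may assume $s=\dim E\ge1$. Define

$$G_a(z)=\sum_{j=1}^mQ_{\xi_a}(z_j),\qquad\Lambda(u)=L_0\Big(\sum_{a=1}^s(\operatorname{Re}u_a)\,\xi_a\Big).$$

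Then $L=\Lambda\circ G$, and $\Lambda$ is convex with infimum $L^*$. At a local minimum, lemma 3 applies with $r_a=\xi_a^\top g$ and shows that $Q_g$ is constant. Since $Q_g$ has no constant term, $g=0$, and the loss is $L^*$.

Next, let $\mathcal C$ be a component of the open set $\{L<c\}$. Fix $z_{s+1},\dots,z_m$ at their values at some point of $\mathcal C$. Then $G$ becomes a polynomial map $\mathbb C^s\to\mathbb C^s$. Its Jacobian $\det[Q_{\xi_a}'(z_j)]$ is not identically zero, because the polynomials $Q_{\xi_a}'$ are linearly independent. Such a map is a finite covering over the complement of a proper algebraic subset $B$. The set $G^{-1}(B)$ has empty interior, so this slice of $\mathcal C$ contains a point outside it.

The set $\{\Lambda<c\}$ is open and convex, and it remains path connected after $B$ is removed. Lifting paths gives

$$G(\mathcal C)\supseteq\{\Lambda<c\}\setminus B.$$

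For real $u$, the function $\Lambda$ is constant on $u+\mathrm i\mathbb R^s$. This set is not contained in $B$, since no nonzero polynomial vanishes on it. Hence $L$ takes on $\mathcal C$ every value of $L_0$ below $c$. This proves part 1.

For part 2, assumption 2 applied to the coordinate vectors makes $\Phi$ smooth on an open set. Use the vectors of lemma 4 as inputs, and apply lemma 2 with $r=(1,0,\dots,0)$. The inputs are linearly independent, so $L^*=0$.

Finally, part 1 and the handcrafted model give $p_\infty\le\min\{d,2m\}$. If $d_\theta<\min\{d,2m\}$, then $\lfloor d_\theta/2\rfloor+1\le m$. Lemma 1 and part 2 then rule out exactness. □

To verify the remark after theorem 2, suppose that $\Phi$ lies in the span of its partial derivatives on $U$. Then $\psi(t)=\nabla\psi(t)^\top t$, and differentiation gives $Ht_0=0$. Hence $v_a^\top\Phi(\theta_0)=0$ for every $a$.

**A.4 Proof of Theorem 3.** Take $\lceil d_y/2\rceil$ copies of the complex sum in equation 3.1, each with its own parameters. Use their real and imaginary parts as outputs, discarding one part if $d_y$ is odd. The loss is a differentiable convex function $\Lambda$ of the corresponding copies of $G$, and $\inf\Lambda=L^*$. Each copy has dense image, so $\inf L=L^*$.

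At a local minimum, apply lemma 3 to one copy at a time. It gives $\sum_ar_a\xi_a=0$, and hence $r=0$. The whole differential of $\Lambda$ therefore vanishes, and the loss is $L^*$.

Conversely, let $d_\theta<md_y$, and fix $m$ linearly independent inputs. Choose an open set on which $f_X$ is smooth and has constant rank. Locally, one output is a smooth function $\psi$ of a vector $t$ of other outputs. For some $K>0$,

$$\psi(t)-\psi(t_0)-\nabla\psi(t_0)^\top(t-t_0)\ge-K\|t-t_0\|^2\ge-K\|\Delta\|^2.$$

The left side is $r^\top\Delta$ with $r\ne0$. Lemma 2 gives a local minimum of positive value, while $L^*=0$. □

**A.5 Proof of Theorem 4.** Write $R_x(\zeta)=\sum_lx^{(l)}\zeta^{l-1}$. All arguments below are local and respect the constraint $|z_j|<1$.

For part 1, suppose that $g\ne0$ at a local minimum. If some $c_j=0$, perturb $b_j$ and $z_j$ slightly so that $b_jR_g(z_j)\ne0$. The outputs do not change, so the new point is a local minimum. However, its derivative with respect to $c_j$ is nonzero. The case $b_j=0$ is symmetric.

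Thus every $w_j=b_jc_j$ is nonzero. With $b$ and $c$ fixed, lemma 3 shows that $R_g$ is constant. Stationarity in $c_1$ gives $R_g(z_1)=0$. Hence $g=0$, a contradiction.

For part 2, choose distinct points $z_1^*,\dots,z_N^*$ in the open upper half of the unit disk, and put $b_j=c_j=1$. By Hermite interpolation at these points and their conjugates, a real polynomial of degree less than $6N$ can have any prescribed value and first two derivatives at each $z_j^*$. Choose inputs $x_0,\dots,x_N$ such that, for $1\le a\le N$,

$$R_{x_0}(z_j^*+\eta)=\eta^2+O(\eta^3),\qquad R_{x_a}(z_j^*+\eta)=\mathrm i\,\mathbf 1\{a=j\}\,\eta+O(\eta^3).$$

These $N+1\le m$ inputs are linearly independent, so $L^*=0$. Put $\eta=z-z^*$. As all parameters approach the chosen point,

$$\Delta_0=\sum_j\operatorname{Re}(\eta_j^2)+o(\|\eta\|^2),\qquad\Delta_a=-\operatorname{Im}\eta_a+o(\|\eta\|).$$

Therefore $\Delta_0+2\sum_{a\ge1}\Delta_a^2=(1+o(1))\|\eta\|^2\ge0$, and lemma 2 applies.

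For part 3, let the input be the third coordinate vector and the target be $-1$. The output $\sum_jb_jc_jz_j^2$ is nonnegative near $b=c=(1,\dots,1)$ and $z=0$. This point is a local minimum with loss 1. □

**A.6 Proofs of Proposition 1 and Theorem 5.**

**Proof of Proposition 1.** Let $q=\lfloor m/2\rfloor$, and choose centers $c_1,\dots,c_q$ at mutual distances greater than 2. The map

$$(v_1,\dots,v_q)\mapsto\sum_i\big(\phi(c_i+v_i)-\phi(c_i-v_i)\big)$$

is continuous and odd on the unit sphere of $\mathbb R^{qd_x}$. By the Borsuk–Ulam theorem, it has a zero. Take the inputs $c_i\pm v_i$ with targets $\pm1$, for those $i$ with $v_i\ne0$. □

**Proof of Theorem 5.** For part 1, let $\phi$ list the monomials of degree less than $m$. Its values at any $m$ distinct points are linearly independent, so $L^*=\sum_i\lambda_i\inf_q\ell(q,y_i)$. Apply model 3.1 to $\phi(x)$.

For order 2, we first shorten $\phi$. The vectors $\sum_{i=1}^mr_i\phi(x_i)$ form a semialgebraic cone of dimension at most $d=m(d_x+1)$. Its unit vectors form a set of dimension at most $d-1$. Annihilating any one of them imposes $d$ independent conditions on a linear map $A$ into $\mathbb R^d$. Hence some $A$ annihilates none of them, and $A\phi$ has the same independence property as $\phi$. Apply the bilinear model of section A.2 to $A\phi(x)$.

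For part 2, we construct inputs $\bar x,x_0,\dots,x_j$ with $j\le\lfloor d_\theta/2\rfloor$. Their output changes $\bar\Delta,\Delta_0,\dots,\Delta_j$ will satisfy

$$\varsigma(\Delta_0-\bar\Delta)+K'\sum_{a=1}^j(\Delta_a-\bar\Delta)^2\ge0\qquad\text{near }\theta_0,\tag{A.4}$$

for some sign $\varsigma$ and some $K'>0$. The sum is at most a constant times $\|\Delta\|^2$, so lemma 2 then completes the proof.

Under C1, take a product of open sets on which the formula for $f$ holds, and apply lemma 4 to $\Phi$. Choose $\bar x$ in the input set and put $x_a=\bar x+\epsilon v_a$ for small $\epsilon>0$. The inputs are affinely independent, and $\Delta_a-\bar\Delta=\epsilon\delta_a$. This gives equation A.4.

Under C2, let $H$ be the nonsingular derivative of $\nabla_\theta^2f$ along $v$. Choose $\varsigma$ so that $\varsigma H$ has $j\le\lfloor d_\theta/2\rfloor$ negative eigenvalues, with orthonormal eigenvectors $e_1,\dots,e_j$. Choose $K$ so that $\frac12\varsigma H+K\sum_ae_ae_a^\top$ is positive definite.

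The map $\gamma(x)=\nabla_\theta f(x;\theta_0)$ is a submersion at $\bar x$. Put $v_0=v$, and choose $v_a$ with $Mv_a=e_a$ for $a\ge1$. By the implicit function theorem, there are points $x_a=\bar x+\epsilon v_a+O(\epsilon^2)$ with

$$\gamma(x_0)=\gamma(\bar x),\qquad\gamma(x_a)=\gamma(\bar x)+\epsilon e_a\quad(a\ge1).$$

The vectors $v_0,\dots,v_j$ are linearly independent, so the inputs are affinely independent for small $\epsilon>0$. With $K'=K/\epsilon$, the left side of equation A.4 has zero value and zero gradient at $\theta_0$. Its Hessian there is

$$\epsilon\Big(\varsigma H+2K\sum_ae_ae_a^\top\Big)+O(\epsilon^2),$$

which is positive definite for small $\epsilon$. This gives equation A.4. □
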